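# Gradient regularity of quasi-concave distribution functions and polyhedral probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a possibly singular quasi-concave random vector, no component of which is an affine function of another. We show that each partial derivative of its distribution function is as regular as the corresponding marginal density, up to a Lipschitz term. This yields equivalent criteria for a continuous, Hölder or Lipschitz gradient. For log-concave vectors with unit variances, the Lipschitz term is bounded, with optimal order, through the pairwise correlations. We then let the matrix in $P(A\xi\le b)$ vary. Suppose that $\xi$ is $(-1/\alpha)$-concave with a density, $\alpha>0$, and that the constraint hyperplanes are distinct and meet the interior of its support. Then the gradient in $(A,b)$ is locally Hölder with the optimal exponent $\min\{\alpha,1\}$. For merely quasi-concave $\xi$, the probability itself can have an arbitrarily bad modulus of continuity in $A$.

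**Keywords** Quasi-concave measures · Log-concave measures · Singular distributions · Lipschitz gradient · Probabilistic constraints

## 1 Introduction

A random vector $\eta$ in $\mathbb R^m$, $m\ge2$, will be called *pairwise nondegenerate* if none of its components is almost surely an affine (possibly constant) function of another one. This is far weaker than having a density. If $\xi$ has a density on $\mathbb R^s$, then $\eta=A\xi$ is pairwise nondegenerate whenever any two rows of $A$ are linearly independent, however large $m$ is compared with $s$.

Such vectors occur in probabilistic constraints
$$P(A\xi\le h(x))\ge p.$$
In network design with random demands, for instance, the rows of $A$ are incidence vectors of distinct nonempty sets of nodes (see Prékopa 1995). They satisfy many linear relations, but no two are parallel. The left-hand side of the constraint is $F(h(x))$, where $F$ is the distribution function of $\eta$. The usual analysis of gradient methods requires $\nabla F$ to be Lipschitz continuous.

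Henrion and Römisch (2010) proved that the distribution function of a quasi-concave vector is Lipschitz continuous exactly when no component is constant. For differentiability they turned to normal distributions and imposed the linear independence constraint qualification. We ask whether their first result continues one order higher: *how regular is the gradient under quasi-concavity alone, and does this regularity survive when the matrix varies?* They raise the issue of a variable matrix for normal distributions at the end of their paper.

To see what can be expected, consider the uniform distributions on
$$[-1,1]^2,\qquad \{y_1^2+y_2^2\le1\},\qquad \{|y_1|+|y_2|\le1\}.\tag{1}$$
All three densities are discontinuous. Yet the first distribution function has kinks, the second has a gradient that is Hölder with exponent $1/2$ and no better, and the third has a globally Lipschitz gradient.

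Section 2 shows that, for pairwise nondegenerate quasi-concave vectors, these differences are decided entirely by the one-dimensional marginals. Section 3 treats a variable matrix. There the answer depends on the tails, with a threshold at the concavity class of the Cauchy distribution and a complete breakdown for general quasi-concave measures.

For normal distributions, gradient formulae are given in Henrion and Möller (2012) and van Ackooij and Henrion (2017). Fang et al. (2023) obtain second order Gaussian estimates, logarithmic in $m$, and apply them under pairwise nondegeneracy. The closest non-Gaussian result known to us is Theorem 3.1 of Kitagawa et al. (2019). Under a transversality condition, it gives a $\beta$-Hölder gradient in the right-hand side for a $\beta$-Hölder density on a compact convex set. Sufficient conditions for Lipschitz gradients of general probability functions are developed by van Ackooij et al. (2026). The last two papers allow nonlinear constraints, which we do not. On the other hand, we need neither a bounded support nor a regularity assumption on the density. Our criteria for distribution functions are also necessary, and our log-concave constants do not depend on $s$.

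Throughout, $|\cdot|$ is the Euclidean norm and $t_+=\max\{t,0\}$. A function is of class $C^{1,\beta}$ on an open set if its gradient exists and is locally $\beta$-Hölder there.

## 2 Gradients of quasi-concave distribution functions

We begin with Borell's scale of concavity.

**Definition 2.1** Let $\kappa\in[-\infty,0]$. A probability measure $\mu$ is $\kappa$-concave if
$$\mu(\lambda S+(1-\lambda)S')\ge\big(\lambda\mu(S)^\kappa+(1-\lambda)\mu(S')^\kappa\big)^{1/\kappa}$$
for all compact sets $S,S'$ of positive measure and all $\lambda\in(0,1)$. For $\kappa=0$ the right-hand side is the weighted geometric mean, and $\mu$ is called log-concave. For $\kappa=-\infty$ it is the minimum, and $\mu$ is called quasi-concave.

The classes grow as $\kappa$ decreases. We use the following facts (Borell 1975; Brascamp and Lieb 1976; Prékopa 1995).

**(F1)** Affine maps and conditioning on convex sets preserve $\kappa$-concavity. A $\kappa$-concave measure has convex support and a density relative to the affine hull of that support. A density on $\mathbb R^n$ defines a $(-1/\alpha)$-concave measure, $0\le\alpha<\infty$, if and only if it has a version $V^{-(n+\alpha)}$ with $V:\mathbb R^n\to(0,\infty]$ convex. Here $\alpha=0$ is the quasi-concave case. Log-concave measures correspond to log-concave densities.

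**(F2)** Let $u\ge0$ be defined on $\mathbb R^l\times\mathbb R^k$ and put $\bar u=\int u(\cdot,z)\,dz$. If $u^{-1/q}$ is convex for some $q>k$, then $\bar u^{-1/(q-k)}$ is convex. If $u$ is log-concave, so is $\bar u$.

We always choose the version of a density that is continuous on the interior of the support and zero elsewhere. The following bound is known (see Bobkov 2007), and we include its short proof.

**Proposition 2.1** *If $V:\mathbb R^n\to(0,\infty]$ is convex and $V^{-q}$ is a probability density for some $q\ge n$, then $V(z)\ge c(1+|z|)$ for some $c>0$.*

*Proof* Choose a ball $B$ with centre $z_0$ on which $V\le M<\infty$. Suppose that $V(z)=v<M$. For $v/M\le\lambda\le1$ we have $V\le2\lambda M$ on $(1-\lambda)z+\lambda B$. Hence
$$1=q\int_0^\infty \operatorname{vol}\{V\le u\}\,u^{-q-1}du\ge \frac{q\operatorname{vol}B}{(2M)^q}\int_{v/M}^1\lambda^{n-q-1}d\lambda .$$
The last integral diverges as $v\to0$, so $\inf V>0$. The convex set $\{V\le M+1\}$ contains $B$ and has finite volume, so it lies in an open ball of some radius $R$ around $z_0$. Convexity gives $V(z)\ge|z-z_0|/R$ outside this ball. □

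Let $\eta$ be a quasi-concave vector in $\mathbb R^m$, $m\ge2$, without constant components, and let $F$ be its distribution function. Write $J_i$ for the interior of the support of $\eta_i$, and $g_i$ for its density. Then $g_i$ is bounded, is locally Lipschitz on $J_i$, and vanishes outside $J_i$. Our basic estimate is the following.

**Theorem 2.1** *Let $\eta$ be quasi-concave and pairwise nondegenerate. There are functions $G_i$ with $0\le G_i(x)\le g_i(x_i)$ and finite constants $L_{ij}$ such that, for all $i$ and all $x,x'\in\mathbb R^m$,*
$$F(x)=\int_{-\infty}^0G_i(x+te_i)\,dt,\tag{2}$$
$$|G_i(x)-G_i(x')|\le|g_i(x_i)-g_i(x_i')|+\sum_{j=1}^mL_{ij}|x_j-x_j'|.\tag{3}$$
*Moreover, $G_i(x)\to g_i(x_i)$ uniformly in $x_i$ as all other coordinates tend to $+\infty$.*

*Proof* We treat $i=1$ and write $g=g_1$. The idea is to split $g$ into $2^{m-1}$ pieces, one of which is $G_1$. Convexity bounds the derivative of each piece from one side, and the other bound follows because the pieces add up to $g$.

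*Step 1: the pieces.* The affine hull of the support has dimension $n\ge2$. Choose affine coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$ on it such that $t$ is the first coordinate of $\mathbb R^m$. Let $f$ be the density in these coordinates and $D$ the interior of its support. The other coordinates of $\mathbb R^m$ become affine functions $\ell_2(t,z),\dots,\ell_m(t,z)$. By pairwise nondegeneracy, none of them is constant in $z$.

For $y=(y_2,\dots,y_m)$ and $\varepsilon=(\varepsilon_2,\dots,\varepsilon_m)\in\{-1,1\}^{m-1}$, put
$$H_\varepsilon(t,y)=\int f(t,z)\prod_{j\ge2}\mathbf 1\{\varepsilon_j(\ell_j(t,z)-y_j)\le0\}\,dz,\qquad G_1=H_{(1,\dots,1)}.$$
Fubini's theorem gives (2). By Proposition 2.1, $f(t,z)$ is bounded by a constant multiple of $(1+|z|)^{-n}$, which is integrable on $\mathbb R^{n-1}$. For $t\in J_1$, the hyperplane $\{t\}\times\mathbb R^{n-1}$ meets the open convex set $D$, so it meets $\partial D$ in a set of $(n-1)$-dimensional measure zero. Dominated convergence shows that $H_\varepsilon$ is continuous on $J_1\times\mathbb R^{m-1}$.

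By (F2) with $q=n$ and $k=n-1$, the function $1/H_\varepsilon$ is convex. In particular, $H_\varepsilon$ is differentiable almost everywhere.

Taking $\ell_j$ as a coordinate and integrating out the remaining $n-2$ coordinates, we obtain the density $f_j$ of $(\eta_1,\eta_j)$. For all $(t,y)$,
$$\sum_\varepsilon H_\varepsilon(t,y)=g(t),\qquad \sum_{\varepsilon:\,\varepsilon_j=1}H_\varepsilon(t,y)=\int_{-\infty}^{y_j}f_j(t,r)\,dr.\tag{4}$$
By (F2) and Proposition 2.1, $(1+|r|)^2f_j(t,r)$ is bounded. Since $\varepsilon_jH_\varepsilon$ is nondecreasing in $y_j$, (4) shows that $G_1$ is Lipschitz in $y_j$ with constant $L_{1j}=\sup f_j$, and that
$$\sum_\varepsilon|\partial_{y_j}H_\varepsilon(t,y)|=2f_j(t,y_j)\quad\text{almost everywhere}.\tag{5}$$
It also gives $0\le g(t)-G_1(t,y)\le\sum_j\int_{y_j}^\infty f_j(t,r)\,dr$. This proves the last assertion of the theorem.

*Step 2: one-sided bounds.* Choose $t_1<t_2$ and $R,\gamma>0$ such that
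$$H_\varepsilon(t_k,R\varepsilon)\ge\gamma\qquad\text{for all }\varepsilon\text{ and }k=1,2.\tag{6}$$
Any two points of $J_1$ will do if $R$ is large and $\gamma$ is small. Let $H=H_\varepsilon$ be positive and differentiable at $(t,y)$. The gradient inequality for $1/H$ at this point gives
$$\frac1\gamma\ge\frac1H-\frac{\langle\nabla H,(t_k-t,R\varepsilon-y)\rangle}{H^2}.$$
With $\Gamma=(\sup g)/\gamma$, it follows that
$$(t-t_k)\,\partial_tH\le\Gamma H+\sum_{j\ge2}(R+|y_j|)\,|\partial_{y_j}H|.\tag{7}$$
This also holds at points of differentiability where $H=0$, since $\nabla H=0$ there. Summing and using (4) and (5), we obtain almost everywhere
$$\sum_\varepsilon\big((t-t_k)\,\partial_tH_\varepsilon\big)_+\le\Lambda:=\Gamma\sup g+2\sum_{j\ge2}\sup_{t,r}\,(R+|r|)f_j(t,r)<\infty.\tag{8}$$

*Step 3: two-sided bounds.* Put $\tau=(t_2-t_1)/3$. Both $G_1$ and $g-G_1$ are sums of some of the $H_\varepsilon$. By (8), their $t$-derivatives are almost everywhere at most $\Lambda/\tau$ for $t\ge t_1+\tau$, and at least $-\Lambda/\tau$ for $t\le t_2-\tau$.

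For fixed $y$, both functions are continuous on $J_1$. They are locally Lipschitz there, except possibly at the two endpoints of the interval $\{G_1(\cdot,y)>0\}$. We may therefore integrate the bounds, first for almost every $y$ and then, by continuity, for every $y$. This gives
$$|G_1(t,y)-G_1(t',y)|\le|g(t)-g(t')|+(\Lambda/\tau)|t-t'|\tag{9}$$
whenever $t,t'\in J_1$ both lie in one of the two half-lines.

If neither half-line contains both points, then $|t-t'|>\tau$, and the left-hand side of (9) is at most $(\sup g)|t-t'|/\tau$. If one of the points, say $t'$, lies outside $J_1$, then the left-hand side equals $G_1(t,y)\le g(t)=|g(t)-g(t')|$. Thus (3) holds with
$$L_{11}=(\Lambda+\sup g)/\tau.\tag{10}$$
□

We can now state the criteria.

**Theorem 2.2** *Let $\eta$ be a quasi-concave vector in $\mathbb R^m$, $m\ge2$, without constant components, and let $J=J_1\times\dots\times J_m$.*

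*(a) The following are equivalent: $\eta$ is pairwise nondegenerate; $F$ is differentiable on $J$; $F$ is of class $C^{1,1}$ on $J$.*

*(b) $F$ is continuously differentiable on $\mathbb R^m$ if and only if $\eta$ is pairwise nondegenerate and all $g_i$ are continuous on $\mathbb R$.*

*(c) For $0<\beta\le1$, $F$ has a globally $\beta$-Hölder gradient if and only if $\eta$ is pairwise nondegenerate and all $g_i$ are globally $\beta$-Hölder.*

*Proof* By (2), $\partial_iF=G_i$ wherever $G_i$ is continuous. The sufficiency of the conditions on $\eta$ and $g_i$ now follows from (3) and the boundedness of the $G_i$.

Suppose that $\eta$ is not pairwise nondegenerate. After renumbering and an increasing affine change of $\eta_2$, we have $\eta_2=\pm\eta_1$. Fix $x_k\in J_k$, $k\ge3$, so large that
$$Q(t)=P(\eta_1\le t,\ \eta_k\le x_k\text{ for }k\ge3)$$
is not identically zero. As $Q$ is absolutely continuous, $Q'(t)>0$ for some $t\in J_1$. According to the sign, $F$ equals $Q(\min\{x_1,x_2\})$ or $(Q(x_1)-Q(-x_2))_+$. In either case it is not differentiable at $(t,\pm t,x_3,\dots,x_m)\in J$. This completes (a).

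Finally, let $F$ be continuously differentiable on $\mathbb R^m$. By (a), Theorem 2.1 applies, and $\partial_iF=G_i$ when $x_i\notin\partial J_i$. When $x_i\in\partial J_i$, both sides vanish, the first by continuity from outside $J_i$. Hence $g_i$ is a uniform limit of restrictions of $\partial_iF$ to lines parallel to $e_i$. It inherits their continuity and any common Hölder bound. □

The marginal densities for the three sets in (1) are $1/2$, $(2/\pi)\sqrt{1-t^2}$ and $1-|t|$ on $(-1,1)$. This explains the behaviour described in the introduction.

For log-concave vectors the constants can be made explicit. From here to the end of the proof of Theorem 3.1, $c$ and $C$ denote positive absolute constants. A vector is *isotropic* if it has mean zero and identity covariance. We use two standard facts (see Lovász and Vempala 2007; Kim and Samworth 2016).

**(F3)** An isotropic log-concave density on $\mathbb R$ is at most $1$ and gives mass at least $1/e$ to each side of $0$. An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ce^{-c|z|}$.

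**(F4)** A real log-concave variable $\zeta$ satisfies $\|\zeta\|_4\le C\|\zeta\|_1$. If $\|\zeta\|_2\le c_0$, a suitable absolute constant, then $Ee^{|\zeta|}\le2$.

The next proposition follows by a standard entropy argument (cf. Fradelizi 1997).

**Proposition 2.2** *If $X$ is log-concave in $\mathbb R^m$ and $E|X_j|\le2$ for all $j$, then $P(\max_j|X_j|\le4)\ge(2e)^{-m}$.*

*Proof* Let $Z$ be the sum of $X$ and an independent vector uniform on $[-2,2]^m$. Its density $p(x)=4^{-m}P(\max_j|X_j-x_j|\le2)$ is log-concave. Compare it with the density $q(x)=8^{-m}\exp(-\sum_j|x_j|/4)$. Jensen's inequality, nonnegativity of relative entropy and $E|Z_j|\le4$ give
$$\log p(EX)\ge E\log p(Z)\ge E\log q(Z)\ge-m\log(8e).$$
Since $|EX_j|\le2$, the assertion follows. □

**Theorem 2.3** *Let $\eta$ be log-concave and pairwise nondegenerate, with unit variances and correlations $\rho_{ij}$. Put $\sigma_{ij}=(1-\rho_{ij}^2)^{1/2}$. Then (3) holds with*
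$$L_{ij}=\frac C{\sigma_{ij}}\quad(j\ne i),\qquad L_{ii}=C\sum_{j\ne i}\frac1{\sigma_{ij}}.$$

*Proof* Assume that $E\eta=0$ and return to the proof of Theorem 2.1. The pair $(\eta_1,(\eta_j-\rho_{1j}\eta_1)/\sigma_{1j})$ is isotropic, and $|r|\le|t|+|r-\rho_{1j}t|/\sigma_{1j}$. Hence (F3) gives
$$f_j(t,r)\le C\sigma_{1j}^{-1}e^{-c|r|},\tag{11}$$
which proves the bound for $L_{1j}$.

Also by (F3), the event $\{\eta_1\le-1/10\}$ has probability at least $1/e-1/10>1/4$. Conditionally on it, $\eta$ is log-concave and its components have first absolute moments at most $2$. Proposition 2.2 yields
$$P\big(\eta_1\le-1/10,\ \max_j|\eta_j|\le4\big)\ge\tfrac14(2e)^{-m}.$$
Consequently, for some $t_1\in[-4,-1/10]$,
$$\int f(t_1,z)\,\mathbf 1\{\max_{j\ge2}|\ell_j(t_1,z)|\le4\}\,dz\ge\gamma:=\tfrac1{16}(2e)^{-m}.$$
In the same way we find $t_2\in[1/10,4]$. Thus (6) holds with $R=4$, and $\tau\ge1/15$.

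Each $H=H_\varepsilon$ is now log-concave by (F2). The gradient inequality for $\log H$ gives
$$\log\gamma\le\log H+H^{-1}\langle\nabla H,(t_k-t,R\varepsilon-y)\rangle .$$
Since $H\le g\le1$, (7) holds with $\Gamma=\log(1/\gamma)\le Cm$. Insert this and (11) into (8) and (10), and note that $m\le2\sum_{j\ge2}\sigma_{1j}^{-1}$. □

**Example 2.1** Let $0<\sigma\le1/2$ and $\rho=\sqrt{1-\sigma^2}$. Let $\eta_1$ have the standard normal density $\phi$, and put $\eta_j=\rho\eta_1+\sigma(1-X_j)$ for $j\ge2$. Here the $X_j$ are standard exponential variables, independent of each other and of $\eta_1$. Then $\eta$ is log-concave with unit variances, all $\sigma_{ij}$ with $i\ne j$ are at least $\sigma$, and all marginal densities are smooth and $1$-Lipschitz. However,
$$\partial_1F(t,\sigma,\dots,\sigma)=\phi(t)\exp\big(-(m-1)\rho\,t_+/\sigma\big).$$
The one-sided derivatives at $t=0$ are $0$ and $-(m-1)\rho/(\sqrt{2\pi}\,\sigma)$. So the order $m/\sigma$ of $L_{11}$ is optimal. Moreover, $F$ need not be twice differentiable, even if all marginal densities are smooth and positive.

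We close the section by applying Theorem 2.2(a) to $\eta=A\xi$. The rows of $A$ are denoted by $a_i$.

**Corollary 2.1** *Let $\xi$ be quasi-concave with a density, let $A$ have $m\ge2$ pairwise linearly independent rows, and let $h$ be of class $C^{1,1}$. Then $x\mapsto P(A\xi\le h(x))$ is of class $C^{1,1}$ on the open set where*
$$0<P(\langle a_i,\xi\rangle\le h_i(x))<1\qquad\text{for all }i.$$
*If the support of $\xi$ is $\mathbb R^s$, this condition holds for every $x$.*

## 3 Differentiability with respect to the matrix

We now study
$$\Psi(A,b)=P(A\xi\le b)$$
as a function of the whole system $(A,b)\in\mathbb R^{m(s+1)}$. We assume that $\xi$ has a density on $\mathbb R^s$. A nonconstant singular quasi-concave vector is reduced to this case by writing $\xi=S\xi'+d$ and passing to the system $(AS,b-Ad)$. By dominated convergence, $\Psi$ is continuous wherever all rows of $A$ are nonzero.

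**Definition 3.1** A system $(A,b)$ is *regular* if all $a_i$ are nonzero, the hyperplanes $\{z:\langle a_i,z\rangle=b_i\}$ are pairwise distinct, and each of them meets the interior of the support of $\xi$.

Regular systems form an open set. Their hyperplanes may be parallel, and any number of them may pass through one point.

We first treat log-concave vectors. The proof exchanges derivatives in $A$ for derivatives in $b$, as in the classical differentiation rule for the Radon transform.

**Theorem 3.1** *Let $\xi$ be isotropic and log-concave, let $m\ge2$ and $\delta,\sigma\in(0,1)$. On the open set of systems with*
$$\tfrac12<|a_i|<2,\qquad \sin\angle(a_i,a_j)>\sigma\quad(i\ne j),\tag{12}$$
$$\delta<P(\langle a_i,\xi\rangle\le b_i)<1-\delta\tag{13}$$
*for all indices, $\Psi$ is of class $C^{1,1}$. On every ball in this set, $\nabla\Psi$ has Lipschitz constant at most $C(\delta^{-2}+m/\sigma)$.*

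*If $(a_m,b_m)$ is kept fixed, the same holds for $\Psi$ as a function of the other rows, and (13) is not needed for $i=m$.*

*Proof* Call a row free if it is not kept fixed. Let $\zeta$ be an affine function of $\xi$. We claim that, for free rows $i,j$ and in the sense of distributions,
$$\big|\partial_{b_i}\partial_{b_j}E[\zeta^2\mathbf 1\{A\xi\le b\}]\big|\le M_{ij}\|\zeta\|_2^2,\tag{14}$$
where $M_{ij}=C/\sigma$ for $i\ne j$ and $M_{ii}=C(\delta^{-2}+m/\sigma)$.

By homogeneity, assume that $\|\zeta\|_2=c_0$. Put $w(y)=(8+y^2)/(1+e^{-y})$, so that
$$y^2=w(y)+w(-y)-8.\tag{15}$$
The function $w$ is log-concave. Indeed, with $v=y^2/8$,
$$4(\log w)''(y)=\frac{1-v}{(1+v)^2}-\frac1{\cosh^2(y/2)}\le0,$$
because $\cosh^{-2}(y/2)\ge e^{-2v}\ge(1-v)_+/(1+v)$.

Let $W$ be one of $1$, $w(\zeta)/Ew(\zeta)$ and $w(-\zeta)/Ew(-\zeta)$. Let $\nu$ have density $W$ with respect to the law of $\xi$. Then $\nu$ is log-concave, and (F4) gives
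$$Ew(\pm\zeta)\le C,\qquad EW^2\le C,\qquad EW^{-1}\le C.$$
For an affine function $\ell$ of $\xi$ and a Borel set $S$, the Cauchy–Schwarz inequality and (F4) yield
$$E_\nu\ell^2\le C\|\ell\|_4^2\le CE\ell^2,\qquad E\ell^2\le C\|\ell\|_1^2\le CE_\nu\ell^2,\qquad P(\xi\in S)^2\le C\nu(S).$$
Thus variances of linear functions change by at most absolute factors when we pass to $\nu$. Put $\eta=A\xi$ and recall that
$$\sigma_{ij}^2=\min_\lambda\operatorname{Var}(\eta_j-\lambda\eta_i)/\operatorname{Var}\eta_j .$$
It follows that, under $\nu$, the $\eta_i$ have variances between $c$ and $C$, and $\sigma_{ij}\ge c\sigma$ for $i\ne j$.

Let $g_i$ and $\Phi_i$ be the density and the distribution function of $\eta_i$ under $\nu$. Both $\Phi_i$ and $1-\Phi_i$ are log-concave. Hence, for almost every $b_i$ satisfying (13),
$$|g_i'(b_i)|\le\frac{g_i(b_i)^2}{\min\{\Phi_i(b_i),1-\Phi_i(b_i)\}}\le C\delta^{-2}.$$
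Theorem 2.3, applied after rescaling the components, now bounds the second derivatives of $b\mapsto\nu\{z:Az\le b\}$ by $M_{ij}$, uniformly in $A$. Since (3) holds on all of $\mathbb R^m$, the value of a fixed $b_m$ plays no role. Together with (15), this proves (14).

Next fix a direction $d=(\dot A,\dot b)$ involving only free rows, and put $\zeta_i=\dot b_i-\langle\dot a_i,\xi\rangle$. For each $z$, the function $(A,b)\mapsto\mathbf 1\{Az\le b\}$ is invariant under translations along $(\dot A,\dot Az)$. Its distributional derivatives in the directions $d$ and $(0,\dot b-\dot Az)$ therefore agree. Applying this twice and using Fubini's theorem against a test function, we get
$$\partial_d^2\Psi=\sum_{i,j}\partial_{b_i}\partial_{b_j}E[\zeta_i\zeta_j\mathbf 1\{A\xi\le b\}].$$
By isotropy, $\sum_i\|\zeta_i\|_2^2=|d|^2$. Polarization of (14) gives
$$|\partial_d^2\Psi|\le\sum_{i,j}M_{ij}\|\zeta_i\|_2\|\zeta_j\|_2\le C(\delta^{-2}+m/\sigma)|d|^2.$$
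As $\Psi$ is continuous, the assertion follows by mollification. □

We come to the main result of this section. Its proof represents a heavy-tailed measure by a weighted volume on a bounded convex set in one more dimension. This use of the perspective function is a known device (see, e.g., Fradelizi et al. 2023). We then resolve the weight into one additional linear constraint.

**Theorem 3.2** *Let $\xi$ have a density and be $(-1/\alpha)$-concave for some $\alpha>0$. Then:*

*(a) $\Psi$ is locally Lipschitz on the set of systems with all $a_i\ne0$;*

*(b) $\Psi$ is of class $C^{1,\min\{\alpha,1\}}$ on the set of regular systems.*

*Proof* Since the classes are nested, we may assume that $\alpha\le1$. Write the density as $V^{-(s+\alpha)}$ and put
$$K=\{(z,t)\in\mathbb R^s\times(0,\infty):\ tV(z/t)<1\}.$$
This set is nonempty, open and convex. By Proposition 2.1, it lies in a ball of some radius $R$ around the origin. The substitution $z=ty$ gives
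$$\int_K\mathbf 1\{Az\le tb\}\,t^{\alpha-1}dz\,dt=\int_{\{Ay\le b\}}\int_0^{1/V(y)}t^{s+\alpha-1}dt\,dy=\frac{\Psi(A,b)}{s+\alpha}.$$
For $U=(A,b)$ and $0<r\le R$, define
$$\psi_r(U)=\operatorname{vol}\{(z,t)\in K:\ Az\le tb,\ t\le r\}.$$
Since $t^{\alpha-1}=R^{\alpha-1}+(1-\alpha)\int_t^Rr^{\alpha-2}dr$, we obtain
$$\frac{\Psi}{s+\alpha}=R^{\alpha-1}\psi_R+(1-\alpha)\int_0^Rr^{\alpha-2}\psi_r\,dr.\tag{16}$$

Fix $\bar U$ with all $\bar a_i\ne0$, and let $U,U'$ range over a small ball around it. Below, $N$ denotes constants independent of $r$, $U$ and $U'$. If $(z,t)\in K$ satisfies the $i$th inequality for just one of $U,U'$, then
$$|\langle a_i,z\rangle-tb_i|\le R|U-U'|.$$
For fixed $t$, these $z$ lie in a slab of width $2R|U-U'|/|a_i|$ within the ball of radius $R$. Integration over $0<t\le r$ gives
$$|\psi_r(U)-\psi_r(U')|\le Nr|U-U'|.\tag{17}$$
As $r^{\alpha-1}$ is integrable at zero, (16) and (17) prove (a).

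Now let $\bar U$ be regular. Up to the factor $\operatorname{vol}K$, $\psi_r$ is the probability of $m+1$ linear inequalities under the uniform distribution on $K$. Their normals are $(a_i,-b_i)$ and $(0,1)$. At $\bar U$ these are pairwise linearly independent, and the first $m$ hyperplanes meet $K$.

Make the uniform distribution isotropic by an affine map, and multiply the inequalities by fixed positive factors so that the normals have length one at $\bar U$. The first $m$ transformed inequalities depend affinely on $U$ and not on $r$. After shrinking the ball, (12) holds for all rows and (13) for the first $m$, with $\delta$ and $\sigma$ independent of $r$. The second part of Theorem 3.1 shows that $\nabla\psi_r$ is Lipschitz on the ball, uniformly in $r$. Since $|\nabla\psi_r|\le Nr$ by (17),
$$|\nabla\psi_r(U)-\nabla\psi_r(U')|\le N\min\{r,|U-U'|\}.$$

For $\alpha=1$, this proves (b). For $\alpha<1$, (17) permits differentiation under the integral in (16), and (b) follows from
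$$(1-\alpha)\int_0^\infty r^{\alpha-2}\min\{r,u\}\,dr=\frac{u^\alpha}{\alpha},\qquad u=|U-U'|.\qquad\square$$

The multivariate Student distribution with $\alpha$ degrees of freedom is $(-1/\alpha)$-concave, so the threshold $\alpha=1$ is the class of the Cauchy distribution. For $\alpha\ge1$, Example 2.1 shows that $C^{1,1}$ cannot be replaced by $C^2$. In the remaining range, a single inequality in the plane shows that Theorem 3.2 is optimal.

**Theorem 3.3** *For $\xi$ in $\mathbb R^2$, put $\varphi(x)=P(\xi_1-x\xi_2\le0)$. In each of the following statements, $\xi$ has a density and the inequality is regular at $x=0$.*

*(a) For every $\alpha\in(0,1)$ there is a $(-1/\alpha)$-concave $\xi$ such that $\varphi'$ is not $\beta$-Hölder near $0$ for any $\beta>\alpha$.*

*(b) For every $\omega:(0,1)\to(0,\infty)$ with $\omega(x)\to0$ as $x\downarrow0$, there is a quasi-concave $\xi$ such that*
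$$\limsup_{x\downarrow0}\frac{\varphi(x)-\varphi(0)}{\omega(x)}=\infty.$$

*Proof* Let $\alpha\ge0$, and let $\theta$ be positive and concave on $(1,\infty)$ with $\int_1^\infty\theta(y)y^{-2-\alpha}dy<\infty$. Give $\xi$ the density $\lambda z_2^{-2-\alpha}$ on the convex set $\{z_2>1,\ |z_1|<\theta(z_2)\}$, where $\lambda$ is the normalizing constant. By (F1), $\xi$ is $(-1/\alpha)$-concave. The line $z_1=0$ meets this open set, and for $x\ge0$,
$$\varphi(x)-\varphi(0)=\lambda\int_1^\infty\min\{xy,\theta(y)\}\,y^{-2-\alpha}dy.\tag{18}$$

For (a), take $\theta=1$. Then $\varphi'(x)=\lambda(1-x^\alpha)/\alpha$ for $0<x<1$.

For (b), take $\alpha=0$. For $k\ge1$ choose $0<x_k\le2^{-k}$ with $\omega(x_k)\le4^{-k}$, and define $R_k\ge1$ by $x_k(1+\log R_k)=2^{-k}$. Put
$$\theta(y)=\sum_{k\ge1}x_k\min\{y,R_k\}.$$
This function is positive, finite and concave. The integral of its $k$th term against $y^{-2}$ over $(1,\infty)$ is $2^{-k}$, so $\lambda=1/2$. That term is also a lower bound for $\min\{x_ky,\theta(y)\}$. Hence (18) gives
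$$\varphi(x_k)-\varphi(0)\ge2^{-k-1}\ge2^{k-1}\omega(x_k).\qquad\square$$

Thus the passage from continuity to Lipschitz continuity found by Henrion and Römisch fails for a variable matrix. For distributions with a density and matrices with nonzero rows, it fails only at the endpoint $\kappa=-\infty$ of Borell's scale.

Finally, consider a probability function
$$\varphi(x)=P(A(x)\xi\le h(x))$$
with $A$ and $h$ of class $C^{1,1}$ and $\xi$ as in Theorem 3.2. By the chain rule, $\varphi$ is of class $C^{1,\min\{\alpha,1\}}$ near every $x$ at which $(A(x),h(x))$ is regular. In particular, its gradient is locally Lipschitz there for every log-concave density. Regularity is used here only as a sufficient condition, and we do not claim that the term $\delta^{-2}$ in Theorem 3.1 is optimal.

## References

Bobkov, S. G. (2007). Large deviations and isoperimetry over convex probability measures with heavy tails. *Electronic Journal of Probability*, *12*, 1072–1100.

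Borell, C. (1975). Convex set functions in d-space. *Periodica Mathematica Hungarica*, *6*, 111–136.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, *22*, 366–389.

Fang, X., Koike, Y., Liu, S.-H., & Zhao, Y.-K. (2023). *High-dimensional central limit theorems by Stein's method in the degenerate case*. arXiv:2305.17365.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Archiv der Mathematik*, *69*, 515–522.

Fradelizi, M., Gozlan, N., Sadeghi, S., & Zugmeyer, S. (2023). *Transport-entropy forms of direct and converse Blaschke–Santaló inequalities*. Preprint.

Henrion, R., & Möller, A. (2012). A gradient formula for linear chance constraints under Gaussian distribution. *Mathematics of Operations Research*, *37*, 475–488.

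Henrion, R., & Römisch, W. (2010). Lipschitz and differentiability properties of quasi-concave and singular normal distribution functions. *Annals of Operations Research*, *177*, 115–125.

Kim, A. K. H., & Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Annals of Statistics*, *44*, 2756–2779.

Kitagawa, J., Mérigot, Q., & Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, *21*, 2603–2651. Theorem numbering as in arXiv:1603.05579.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, *30*, 307–358.

Prékopa, A. (1995). *Stochastic programming*. Dordrecht: Kluwer.

van Ackooij, W., Chiu, C., de Oliveira, W., & Pérez-Aros, P. (2026). *Lipschitz gradient guarantees for probability functions and a new algorithm for probability maximization*. Preprint, Optimization Online.

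van Ackooij, W., & Henrion, R. (2017). (Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution. *SIAM/ASA Journal on Uncertainty Quantification*, *5*, 63–87.
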